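# When Are Two Decompiled Programs the Same? A Normal Form for Attention-Only D-RASP

Claude

*Autonomous unpublished manuscript*

## Abstract

A Transformer can be decompiled by rewriting it as a D-RASP program and pruning that program. It has been unclear whether a model that behaves like a short program must contain it, or could reach the same outputs through unrelated attention patterns. We settle this for programs and Transformers without MLPs or positional encodings. Once each aggregation is split by the current token, the paths through such programs are linearly independent as functions on strings. This holds at every depth, for all parameter values, and already over two letters. Consequently, each program has a *core* of attention patterns that occurs in every equivalent Transformer, and the rest of that Transformer can be ablated without changing any output. Within this fragment, equivalence is decidable in polynomial time, finding a shortest program is NP-hard, and the exponential size of the D-RASP translation is exactly optimal for almost all weights.

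## 1 Introduction

The RASP language (Weiss et al., 2021) describes Transformer computations as programs. Huang et al. (2026) recently showed how to recover such programs from trained models. They translate a model into a dialect called D-RASP and remove the lines that have no causal effect. Models of different depths, trained from different seeds, often give the same short program.

Is this agreement forced? Pruning searches only among the sub-programs of one model. A deep model might imitate a short program by combining many heads, none of which resembles a line of that program. Decompilation would then miss a simple explanation, and two models with identical behavior would receive unrelated ones. We therefore ask: **if a Transformer has the same outputs as a program, must it contain that program?**

We answer this question for the attention-only fragment of D-RASP. This fragment includes the programs that Huang et al. extract for Majority, Most Frequent, $\{a,b\}^*d\{b,c\}^*$ and Tomita 7. The answer is yes, provided heads are compared one query token at a time. It follows from a normal form that describes all identities between attention-only programs.

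The main difficulty is that the inputs are strings. The identifiability theorems for attention that we know of vary the input embeddings over a real vector space. The most general of them explicitly leaves discrete tokens aside (Konda, 2026b). With strings, the queries, keys and values of all layers are functions of the same few letters and cannot be varied independently. Our theorem needs no condition on the weights and no relation between width and vocabulary size, and it compares models of different depths.

**Outline.** Section 2 defines the fragment. Section 3 gives the normal form (Step 1) and the pruning theorem (Step 2), and Section 4 derives consequences for complexity and size. Sections 5–7 cover related work, limitations and conclusions. All proofs are in the appendices.

## 2 Attention-Only D-RASP

Fix a finite alphabet $\Sigma$ with $|\Sigma|\ge2$. An **attention-only program** starts from the one-hot variable `token`. A line `v = aggregate(s, w)` averages an earlier variable $w$ over the positions $j\le i$, with softmax weights given by a selector $s$. The selector is a sum of terms $q(i)^\top Ak(j)$ and $\beta^\top k(j)$, where $q,k$ are earlier variables. The logits are an affine function of the variables, and they enter a softmax or a sigmoid. We fix one of these two output types. Parameters are finite reals and arithmetic is exact.

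The *length* of a program is its number of `aggregate` lines. Two programs are **equivalent** if their output probabilities agree on all of $\Sigma^+$.

An **attention-only Transformer** is causal, has no MLPs or positional embeddings, and has layer norms that are absent or exactly linear. If it has $L$ layers of $H$ heads, the translation of Huang et al. (2026, Theorem 3.2) turns it into an equivalent attention-only program of length $(H+1)^L-1$. There is one line per nonempty path of heads, and all lines belonging to a head share its selector.

**Features.** The value of a variable at position $i$ depends only on the prefix $x_{\le i}$. Each coordinate is therefore a function $\Sigma^+\to\mathbb R$. Let $\mathbf 1_\sigma(x)$ indicate that $x$ ends in $\sigma$. Write $(q\otimes k)(x,u)=q(x)k(u)$, and set

$$Z_s(x)=\sum_{j=1}^{|x|}e^{s(x,x_{\le j})},\qquad (M_sf)(x)=\frac1{Z_s(x)}\sum_{j=1}^{|x|}e^{s(x,x_{\le j})}f(x_{\le j}).$$

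Let $\mathcal F_0$ be the span of the $\mathbf 1_\sigma$, and let

$$\mathcal F_{d+1}=\mathcal F_d+\operatorname{span}\{\mathbf 1_\sigma M_sf:\ \sigma\in\Sigma,\ s\in\mathcal F_d\otimes\mathcal F_d,\ f\in\mathcal F_d\}.$$

We call the elements of $\mathcal F=\bigcup_d\mathcal F_d$ *features*. Every coordinate of every program variable is a feature, and every selector lies in $\mathcal F\otimes\mathcal F$. A program's *output features* are its logits (for sigmoid) or its logit differences (for softmax). Equivalence means equality of output features.

**Rules.** A **rule** is a pair $g=(\sigma,s)$ of a letter and a selector. We identify $(\sigma,s)$ with $(\sigma,s')$ if, for each $x\in\Sigma^*\sigma$, the difference $s(x,u)-s'(x,u)$ is independent of $u\in\Sigma^+$. A line with selector $s$ *uses* the $|\Sigma|$ rules $(\sigma,s)$. We write $\sigma_g=\sigma$ and $M_gf=\mathbf 1_\sigma M_sf$.

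Whole lines would be the wrong unit of comparison. Over $\{a,b\}$, let $h_{ij}=M_s\mathbf 1_b$, where $s$ gives the key $a$ logit $0$, and gives the key $b$ logit $i$ under query $a$ and logit $j$ under query $b$. Then

$$h_{11}=h_{12}+h_{21}-h_{22}.\tag{1}$$

No line on the right has the attention pattern on the left. Both rules of the left side do occur on the right, however.

## 3 The Normal Form

### 3.1 Step 1: From Programs to Paths

Fix a letter $a$. A **path** of length $k\ge0$ is an expression

$$W=M_{g_1}M_{g_2}\cdots M_{g_k}\mathbf 1_b\qquad(b\ne a).$$

Suppose a variable $v$ is obtained from `token` by aggregating with $s_k$, then $s_{k-1}$, and so on up to $s_1$. Splitting each aggregation by the current token gives

$$v_b=\sum_{\sigma_1,\dots,\sigma_k}M_{(\sigma_1,s_1)}\cdots M_{(\sigma_k,s_k)}\mathbf 1_b\quad(b\ne a),\qquad v_a=1-\sum_{b\ne a}v_b.\tag{2}$$

Every output feature thus expands into paths. Our main result is that this expansion is unique.

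**Theorem 3.1 (Normal form).** *The constant $1$ and the paths, indexed by all rule sequences and all $b\ne a$, form a basis of $\mathcal F$.*

In particular, two rules with the same token are equal exactly when they give the same attention weights on all strings. Every identity between programs follows from linearity, the fact that averages preserve constants, the shift invariance of softmax, and case distinction on the current token.

The proof is in Appendices B–E. Its idea is to prepend $t$ copies of $a$ to the input. The number $t$ then appears both in the softmax denominators and inside the attention logits, and a theorem of Ax lets us treat these two appearances as independent variables. Each path becomes a nested sum, whose successive denominators can be read off by taking residues. It remains to show that a denominator determines its selector. For this we extend features from strings to the free group, where inserting a loop changes the keys that have been seen while leaving the query fixed to any prescribed order in $1/t$.

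### 3.2 Step 2: Pruning to the Core

Each rule $g$ has a *normalized* selector $s_g$ with $s_g(x,a)=0$, obtained by subtracting a query-only term. For a set $C$ of rules, let $\mathcal F_C$ be the span of $1$ and the paths whose rules all lie in $C$. The **core** of a program is the smallest set $C$ such that

1. the output features lie in $\mathcal F_C$, and
2. $(\mathbf 1_{\sigma_g}\otimes1)\,s_g\in\mathcal F_C\otimes\mathcal F_C$ for every $g\in C$.

By Theorem 3.1, sets with these properties are closed under intersection. So the core exists and depends only on the function computed.

To *ablate a line at $\sigma$* is to replace its value, at positions holding $\sigma$, by the constant one-hot vector of $a$.

**Theorem 3.2 (Pruning is complete).** *Every attention-only program uses all rules of its core. Ablating, simultaneously, every pair (line, token) whose rule is outside the core changes neither the output probabilities nor the rules of the remaining pairs.*

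Applying this to the translation of a Transformer answers our question.

**Corollary 3.3.** *Let $T$ be an attention-only Transformer, of any depth and width, that is equivalent to an attention-only program $P$. For each core rule $g$ of $P$, some head of $T$ has exactly the attention weights of $g$ at all positions holding $\sigma_g$, on every string. The outputs of all pairs (head, token) whose rules are outside the core can be replaced by constants without changing the output of $T$.*

## 4 Consequences

**Can equivalence be checked?** With elementwise operations and rounding, D-RASP contains C-RASP (Huang et al., 2026, Theorem 2.1), whose equivalence problem is undecidable (Yang et al., 2026). In our fragment the problem is tractable, although normal forms can be exponentially long.

**Theorem 4.1.** *For attention-only programs with rational parameters, equivalence can be decided and the core can be computed in deterministic polynomial time. Deciding whether there is an equivalent attention-only program of at most a given length is NP-hard, even over two letters.*

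The hardness comes from packing rules into lines, as in (1).

**Is the exponential translation necessary?** Huang et al. observe that their translation is exponential in depth. For typical weights, no rewriting within the fragment saves even one line.

**Theorem 4.2.** *Fix $L,H\ge1$ and any positive model and head dimensions. For Lebesgue-almost all weights, the shortest attention-only program equivalent to the attention-only Transformer has length exactly $(H+1)^L-1$.*

## 5 Related Work

**Paths and circuits.** Path expansions of attention-only models are due to Dong et al. (2021) and Elhage et al. (2021), and they underlie the translation of Huang et al. (2026). We show that the expansion, refined by tokens, is determined by the model's behavior. Wen et al. (2023) and Méloux et al. (2025) show that networks with MLPs can admit very different explanations of the same behavior.

**Identifiability of attention.** Tran et al. (2025) and Kim and Kim (2026) characterize equivalence for one multi-head layer. Henry et al. (2025) treat deep unnormalized attention, and Konda (2026a) treats deep single-head softmax stacks. Konda (2026b) identifies LLaMA-style decoders among models of the same depth, under nondegeneracy conditions. That architecture is richer than ours, but all these results use real-vector inputs. Theorem 3.1 uses only strings, and it also covers repeated heads, cancellations and unequal depths.

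**Techniques.** Kim and Kim separate the heads of one layer by varying the multiplicity of a token. Konda (2026b) treats exponentials as independent coordinates and takes iterated residues along softmax denominators. Marcotte and Bruna (2026) apply Ax's theorem to attention, for interpolation. Our Lemma C.1 adapts a standard independence argument for nested sums and iterated integrals (Karr, 1981; Deneufchâtel et al., 2011). The central-element argument in Appendix D is the one behind Sah's lemma in group cohomology.

## 6 Discussion

For attention-only models, decompilation recovers a property of the function. Two equivalent models can place a rule in different layers, duplicate it, or distribute rules differently over heads, but neither can avoid a core rule. Identity (1) also suggests a change to the pruning method: gates should depend on the current token. Deleting whole lines does not simplify the right side of (1), whereas ablating by token does.

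The theorems concern exact equality of probabilities on all strings. They do not cover MLPs, positional encodings, or agreement on well-formed task inputs only. Appendix A shows that the uniqueness of the core fails in each of these settings.

## 7 Conclusion

Attention-only D-RASP programs have a unique normal form over every alphabet with at least two letters. An attention-only Transformer that is equivalent to such a program contains the program's core attention patterns, and token-wise ablation exposes them. It remains open which parts of a program stay determined when elementwise operations are allowed.

## Appendix A. FAQ

1. *Why exclude elementwise operations?* Over two letters, $h_{11}=e\,h_{00}/(1+(e-1)h_{00})$. One smooth operation therefore converts between programs that share no rule.

2. *Why exclude `pos`?* It comes with a bounded context, so there are only finitely many inputs. The functions $h_{ii}$, $i\in\mathbb R$, are then linearly dependent, although their rules are disjoint.

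3. *Is agreement on strings with a single initial BOS enough?* No. Let $u_m$ be the BOS coordinate of a head that gives BOS weight $m$ and every other token weight $1$. On such strings, $u_m=m/(n+m-1)$ at position $n$. With $M_0$ denoting uniform attention, telescoping gives
$$u_2=2M_0(u_1-u_3/3)-u_3/3.$$
The right side never uses weight $2$. By Theorem 3.1, every such identity fails on some string of $\Sigma^+$.

4. *What about approximate agreement?* Fix $P$ and a compact set of weights. For each $\delta>0$ there is an $n$ such that any weights in the set that match $P$ within $1/n$ on lengths up to $n$ are within $\delta$ of exactly equivalent weights. Otherwise, a limit point of counterexamples would itself be exactly equivalent. We prove no rate.

## Appendix B. Expansions in the Padding Length

Let $\mathcal R_d$ be the set of rules with a selector in $\mathcal F_d\otimes\mathcal F_d$. Since $M_g1=\mathbf 1_{\sigma_g}$, induction shows that $\mathcal F_{d+1}$ is spanned by $1$ and the paths over $\mathcal R_d$. Induction also shows that every feature is constant on $\{a,aa,\dots\}$ and that every path vanishes there.

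### B.1 Subword Polynomials

Let $G$ be the free group on $\Sigma$. The Magnus homomorphism sends each letter $b$ to the noncommutative power series $1+b$. Let $\binom yv$ be the coefficient of the word $v$ in the image of $y\in G$. For $y\in\Sigma^*$, it counts the occurrences of $v$ as a scattered subword of $y$.

Let $\mathcal P$ be the real span of the functions $y\mapsto\binom yv$. It contains the letter counts $n_b$ and is closed under products (Chen, Fox and Lyndon, 1958). Write $(\tau_bp)(y)=p(yb)$. We use four facts.

- **(P1)** Elements of $\mathcal P$, and hence of $\mathcal P\otimes\mathcal P$, are determined by their values on strings. To see this, evaluate at a shortest $v$ with a nonzero coefficient.
- **(P2)** $\mathcal P$ is closed under translations. For $p\in\mathcal P$, the value $p(y\gamma^iz)$ is a polynomial in $i\in\mathbb Z$, and $p$ factors through a nilpotent quotient of $G$. These facts follow by truncating the Magnus series.
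- **(P3)** $\binom{yb}{vc}-\binom y{vc}=\delta_{bc}\binom yv$. So for any family $p_b\in\mathcal P$ there is $\Phi\in\mathcal P$ with $\Phi(1)=0$ and $(\tau_b-1)\Phi=p_b$ for all $b$. Also, suitable repeated differences $\tau_b-1$ turn any nonzero element into a nonzero constant.
- **(P4)** $\mathcal P$ and $\mathcal P\otimes\mathcal P$ are integral domains. Indeed, if $p(y)\ne0\ne q(z)$, then $p(y^iz^j)$ and $q(y^iz^j)$ are both nonzero polynomials in $(i,j)$. The same argument works in $G\times G$.

### B.2 Padding

**Lemma B.1.** *For $f\in\mathcal F$ and $x\in\Sigma^+$, the map $t\mapsto f(a^tx)$ extends to a function analytic on $[0,\infty)$ and at $\infty$. Let $f[x]\in\mathbb R[[\varepsilon]]$ be its expansion in $\varepsilon=1/t$. For each letter $\sigma$, the coefficients of $f[u\sigma]$ lie in $\mathcal P$ as functions of $u$, and the constant coefficient is independent of $u$.*

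*Proof.* The claim is clear on $\mathcal F_0$, and it is preserved by linear combinations and by multiplication with $\mathbf 1_\sigma$. For $s=\sum_i q_i\otimes k_i$, put $s[x,u]=\sum_i q_i[x]k_i[u]$. The $t$ padding positions contribute equally, so

$$(M_sf)[x]=\frac{t\,e^{s[x,a]}f(a)+\sum_je^{s[x,x_{\le j}]}f[x_{\le j}]}{t\,e^{s[x,a]}+\sum_je^{s[x,x_{\le j}]}}.\tag{3}$$

This formula defines the extension, and its denominator is positive for $t\ge0$. For $x=u\sigma$, the two sums have coefficients in $\mathcal P$, by induction and (P3). After division by $t$, the denominator has a positive constant coefficient independent of $u$. It is therefore invertible in $\mathcal P[[\varepsilon]]$, and the quotient is analytic at $\varepsilon=0$ with constant coefficient $f(a)$. ∎

We pass between values and series in both directions. An identity that holds after prepending $a^t$, for every integer $t\ge0$, holds for the series. An identity of series gives the identity of values, by analytic continuation to $t=0$.

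### B.3 Separating the Two Roles of $t$

We use the following theorem of Ax (1971). *If $\theta_1,\dots,\theta_r\in\varepsilon\mathbb C[[\varepsilon]]$, with $r\ge1$, are linearly independent over $\mathbb Q$, then $\mathbb C(\theta_1,\dots,\theta_r,e^{\theta_1},\dots,e^{\theta_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.*

Let $\mathcal E$ be the additive group generated by all series $s[x,u]$ with their constant terms removed.

**Lemma B.2.** *The series $e^\theta$, $\theta\in\mathcal E$, are linearly independent over $K=\mathbb R(t)$.*

*Proof.* By (3), each generator of $\mathcal E$ is a rational expression in $t$ and finitely many $e^\theta$ that come from selectors of lower depth. Adding these exponents recursively, we can place any finite subset of $\mathcal E$ in a finitely generated subgroup $\mathcal E'$ with $\mathcal E'\subset K(e^{\mathcal E'})$. Let $\theta_1,\dots,\theta_r$ be a $\mathbb Z$-basis of $\mathcal E'$. By Ax's theorem, the $r+1$ elements $t,e^{\theta_1},\dots,e^{\theta_r}$ are algebraically independent. Distinct $e^\theta$ with $\theta\in\mathcal E'$ are distinct Laurent monomials in the $e^{\theta_i}$. ∎

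Let $\eta$ be a new variable. Write $E_g(x,u)$ for $e^{s_g[x,u]}$ with $\varepsilon$ replaced by $\eta$, and set

$$D_{g,b}(x)=\sum_{j:\,x_j=b}E_g(x,x_{\le j}),\qquad D_g=\sum_bD_{g,b}.$$

On $\Sigma^*\sigma_g$, the constant term of $D_{g,b}$ is $w_g(b)\,n_b$, for numbers $w_g(b)>0$ with $w_g(a)=1$.

By Lemma B.2, fixing $t$ and sending $e^{\theta(\varepsilon)}$ to $e^{\theta(\eta)}$ defines a ring homomorphism $K[e^{\mathcal E}]\to K[[\eta]]$. It sends the denominator of (3) for $s_g$ to the unit $t+D_g(x)$, so it extends to fractions with such denominators. Every $f[x]$ is such a fraction, and we write $\hat f(x)$ for its image. Then $\hat f$ is linear in $f$, and $f[x]=f'[x']$ implies $\hat f(x)=\hat f'(x')$. For a path $W$,

$$\widehat{M_gW}(x)=\frac{\mathbf 1_{\sigma_g}(x)}{t+D_g(x)}\sum_jE_g(x,x_{\le j})\,\hat W(x_{\le j}).\tag{4}$$

### B.4 The Inductive Statements

We prove the following two statements alongside Theorem 3.1.

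- **(Shift$_d$)** Let $a$ be any letter, $f,f'\in\mathcal F_d$ and $i\ge1$. If $f(ua)=f'(ua^{1+i})$ for all $u\in\Sigma^*$, then $f$ is constant on $\Sigma^*a$.
- **(Den$_d$)** Let $\sigma$ be any letter and $s,s'\in\mathcal F_d\otimes\mathcal F_d$. If $Z_s=Z_{s'}$ on $\Sigma^*\sigma$, then $s=s'$ on $\Sigma^*\sigma\times\Sigma^+$.

## Appendix C. Distinct Denominators Give Independent Paths

### C.1 Nested Sums

Let $\mathcal P_K=K\otimes\mathcal P$, with fraction field $\mathbb L=\operatorname{Frac}(\mathcal P)(t)$. For $w\in\mathbb R_{>0}^\Sigma$ and $c\in\mathbb R$, put

$$\ell_{w,c}=t+\sum_bw(b)n_b+c,\qquad\text{so that}\qquad\tau_b\ell_{w,c}=\ell_{w,c+w(b)}.$$

These are distinct monic linear polynomials in $t$. A *pole at $\ell$* means a pole, as a rational function of $t$, at the root of $\ell$.

Let $A$ be $\mathcal P_K$ with all $\ell_{w,c}$ inverted. By (P1), $A$ embeds in the ring of functions $\Sigma^*\to K$. Let $\Omega_b\subset A$ be $\mathcal P_K$ with only the $\ell_{w,w(b)}$ inverted. Division by monic polynomials gives:

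> $(*)$ An element of $\Omega_b$ can have a pole at $\ell_{w,c}$ only if $c=w(b)$. If it has no pole at any $\ell_{w,w(b)}$, it lies in $\mathcal P_K$.

For $\varphi:\Sigma^+\to K$, write $\varphi_b(u)=\varphi(ub)$. Let $\Omega$ be the ring of those $\varphi$ with $\varphi_b\in\Omega_b$ for all $b$. Let $\Omega^0$ be the subring with $\varphi_b\in\mathcal P_K$ for all $b$. Define

$$S(\varphi_1,\dots,\varphi_k)(y)=\sum_{|y|\ge j_1\ge\dots\ge j_k\ge1}\ \prod_{l=1}^k\varphi_l(y_{\le j_l}),\qquad S()=1.$$

Choose a well-ordered family $(\omega_\lambda)$ in $\Omega$ whose classes form a $K$-basis of $\Omega/\Omega^0$. For a word $\alpha=\lambda_1\cdots\lambda_k$ of indices, put $S_\alpha=S(\omega_{\lambda_1},\dots,\omega_{\lambda_k})$. Grouping terms by how many $j_l$ equal the last position gives

$$S_\alpha(ub)=\sum_{i=0}^k\omega_{\lambda_1}(ub)\cdots\omega_{\lambda_i}(ub)\,S_{\lambda_{i+1}\cdots\lambda_k}(u).\tag{5}$$

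**Lemma C.1.** *The functions $S_\alpha$ on $\Sigma^*$ are linearly independent over $A$.*

*Proof.* First, any $f\in\mathbb L$ fixed by all $\tau_b$ lies in $K$. Indeed, the ideal $\{q\in\mathcal P_K:qf\in\mathcal P_K\}$ is nonzero and stable under each $\tau_b-1$. By (P3) it contains a nonzero constant, so $f\in\mathcal P_K$. By (P3) again, $f\in K$.

Now consider the $\mathbb L$-span of the formal sums $\sum f_\alpha\alpha$ with $f_\alpha\in A$ and $\sum f_\alpha S_\alpha=0$. Substituting $ub$ for $u$ and using (5) defines a semilinear map $\tau_b$ on formal sums that preserves this span.

Suppose the span is nonzero. Order words by length and then lexicographically. Choose a nonzero element $\rho=\sum f_\alpha\alpha$ of the span whose largest word is least possible, and scale it so that this word has coefficient $1$. The word is nonempty because $S()=1$. Write it as $\lambda_0\beta$.

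All words in $\tau_b\rho-\rho$ are smaller than $\lambda_0\beta$, so $\tau_b\rho=\rho$ for every $b$. Comparing the longest words shows that each $f_{\lambda\beta}$ is fixed by all $\tau_b$, hence lies in $K$. Comparing coefficients of $\beta$ then gives

$$\omega_b=f_\beta-\tau_bf_\beta,\qquad\text{where }\omega=\sum_\lambda f_{\lambda\beta}\,\omega_\lambda\in\Omega\setminus\Omega^0.$$

By $(*)$, some $\omega_b$ has a pole at some $\ell=\ell_{w,w(b)}$, and at no $\tau_b^i\ell$ with $i\ne0$. Hence $f_\beta$ has a pole at some $\tau_b^i\ell$. Let $i_0$ and $i_1$ be the least and greatest such $i$. Then $f_\beta-\tau_bf_\beta$ has poles at both $\tau_b^{i_0}\ell$ and $\tau_b^{i_1+1}\ell$, a contradiction. ∎

**Lemma C.2.** *For $\varphi_1,\dots,\varphi_k\in\Omega$ and $\sigma\in\Sigma$,*

$$\varphi_1(u\sigma)\,S(\varphi_2,\dots,\varphi_k)(u\sigma)=\sum_{|\alpha|\le k-1}f_\alpha(u)S_\alpha(u)$$

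*with $f_\alpha\in\Omega_\sigma$. For $|\alpha|=k-1$, the coefficient $f_\alpha$ is $(\varphi_1)_\sigma$ times the $\alpha$-coordinate of $\varphi_2\otimes\dots\otimes\varphi_k$ in $(\Omega/\Omega^0)^{\otimes(k-1)}$.*

*Proof.* Write each of $\varphi_2,\dots,\varphi_k$ as a combination of the $\omega_\lambda$ plus an element of $\Omega^0$. By (P3), summing an element of $\Omega^0$ over positions $j',\dots,j''$ gives $\Phi(y_{\le j''})-\Phi(y_{\le j'-1})$ for some $\Phi\in\mathcal P_K$. The two terms belong to $\Omega^0$ as functions of $y_{\le j''}$ and $y_{\le j'}$, respectively. Absorbing them into the neighboring factors shortens the nested sum. Induction on $k$ and (5) finish the proof. ∎

### C.2 Reading Off a Path

**Proposition C.3.** *Assume (Den$_d$). Then, for every choice of $a$, the constant $1$ and the paths over $\mathcal R_d$ are linearly independent. Moreover, (Shift$_{d+1}$) holds.*

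*Proof.* Let $f=c_0+\sum c_WW$ be a combination of such paths. Suppose $c_W\ne0$ for some path whose first rule has token $\sigma$, and let $k\ge1$ be the greatest length of such a path.

> **Claim.** For some $m$, the $\eta^m$-coefficient of $\hat f(u\sigma)$ equals $\sum_{|\alpha|\le k-1}f_\alpha(u)S_\alpha(u)$, where some $f_\alpha$ with $|\alpha|=k-1$ has a pole at some $\ell_{w,w(\sigma)}$.

*Paths as nested sums.* Discard the paths whose first rule has another token, since they vanish on $\Sigma^*\sigma$. Paths of length zero only add a constant there. By (4), a path $W=M_{g_1}\cdots M_{g_r}\mathbf 1_b$ with $r\ge1$ satisfies

$$\hat W(x)=\sum_{|x|=j_1\ge\dots\ge j_r\ge1}\Lambda_W(x_{\le j_1},\dots,x_{\le j_r}),$$

where

$$\Lambda_W(y_1,\dots,y_r)=D_{g_r,b}(y_r)\prod_{l<r}E_{g_l}(y_l,y_{l+1})\prod_{l\le r}\frac{\mathbf 1_{\sigma_{g_l}}(y_l)}{t+D_{g_l}(y_l)}.$$

By Lemma B.1, (P3) and the geometric series, $\Lambda_W\in\Omega^{\otimes r}[[\eta]]$, with tensor products taken over $K$. So Lemma C.2 gives an expansion with $|\alpha|\le k-1$ for every $m$.

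Let $J$ be the kernel of $\Omega^{\otimes k}[[\eta]]\to(\Omega/\Omega^0)^{\otimes k}[[\eta]]$. It is stable under multiplication by $(\Omega^0)^{\otimes k}[[\eta]]$. If the Claim fails, Lemma C.2 and $(*)$ give

$$\Lambda:=\sum_{W\text{ of length }k}c_W\Lambda_W\in J.$$

*Isolating one rule sequence.* Fix $g_1,\dots,g_k$ such that the coefficients $c_b$ of $M_{g_1}\cdots M_{g_k}\mathbf 1_b$ are not all zero. Write $\sigma_l=\sigma_{g_l}$. Let $B_l$ be the set of rules other than $g_l$ that occur in $f$ and have token $\sigma_l$. Put

$$Y_l=\mathbf 1_{\sigma_l}\prod_{g\in B_l}(t+D_g),\qquad h=\sum_{b\ne a}c_bD_{g_k,b}.$$

Multiply $\Lambda$ by $\prod_lY_l(y_l)$. A term whose $l$-th rule differs from $g_l$ either vanishes or loses its denominator in $y_l$, so it lands in $J$. What remains is

$$U=h(y_k)\prod_{l<k}E_{g_l}(y_l,y_{l+1})\prod_{l\le k}\frac{Y_l(y_l)}{t+D_{g_l}(y_l)}\in J.$$

*Taking residues.* By (Den$_d$), the difference $D_g-D_{g_l}$ is not identically zero on $\Sigma^*\sigma_l$ for $g\in B_l$. Nor is $h$ identically zero on $\Sigma^*\sigma_k$, since its constant term there is $\sum_b c_bw_{g_k}(b)n_b$. By (P1) and (P4), we can choose strings $u_l$ such that all these functions are nonzero at the respective points $u_l\sigma_l$.

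For $\varphi\in\Omega$, the value $\varphi(u_la^z\sigma_l)$ is a rational function of $z$ over $K$. Let $R_l(\varphi)$ be the coefficient of $z^{-1}$ in its expansion at $z=\infty$. Each $R_l$ kills $\Omega^0$, so $R=R_1\otimes\dots\otimes R_k$, applied coefficientwise in $\eta$, kills $J$.

Along $u_la^z\sigma_l$, the series $t+D_{g_l}\in K[z][[\eta]]$ is congruent to $z+t+r_l$ modulo $\eta$, for a real number $r_l$. By Hensel's lemma it equals $z-z_l$ times a unit of $K[z][[\eta]]$, where $z_l\in K[[\eta]]$ and $z_l\equiv-t-r_l$. For any $N\in K[z][[\eta]]$, the coefficient of $z^{-1}$ in $N(z)/(z-z_l)$ is $N(z_l)$. The $E_g$ are units, and $t+D_g=D_g-D_{g_l}$ at $z_l$. Hence, up to a unit,

$$R(U)=h\big|_{z=z_k}\ \prod_{l\le k}\ \prod_{g\in B_l}(D_g-D_{g_l})\big|_{z=z_l}.$$

Before substitution, each factor is an element of $\mathbb R[z][[\eta]]$ that is nonzero at $z=0$. Its lowest coefficient is a nonzero real polynomial in $z$, which cannot vanish at $-t-r_l$. Thus $R(U)\ne0$, contradicting $U\in J$. This proves the Claim.

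*Independence.* If $f=0$, then $\hat f=0$. By the Claim and Lemma C.1, no path of positive length has a nonzero coefficient. The remaining functions, $1$ and $\mathbf 1_b$ for $b\ne a$, are independent.

*Shifts.* Let $f,f'\in\mathcal F_{d+1}$ satisfy $f(ua)=f'(ua^{1+i})$ for all $u$, where $i\ge1$. Then $\hat f(ua)=\hat f'(ua^{1+i})$. Suppose $f$ is not constant on $\Sigma^*a$. The Claim then applies with $\sigma=a$. At some order $\eta^m$, a longest word in the expansion of $\hat f(ua)$ has a coefficient with a pole at some $\ell_{w,w(a)}$.

At the same order, the expansion of $\hat f'(ua)$ has coefficients in $\Omega_a$. By (5), replacing $u$ with $ua^i$ applies $\tau_a^i$ to the coefficients of the longest words. By $(*)$, no element of $\tau_a^i\Omega_a$ has a pole at $\ell_{w,w(a)}$. The two expansions therefore differ, contradicting Lemma C.1. ∎

## Appendix D. A Denominator Determines Its Selector

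**Proposition D.1.** *(Shift$_d$) implies (Den$_d$).*

*Proof.* Let $s,s'\in\mathcal F_d\otimes\mathcal F_d$ satisfy $Z_s=Z_{s'}$ on $\Sigma^*\sigma$. Take any letter $a$ as the padding letter. It suffices to show that $s(x,ua)=s'(x,ua)$ for all $x\in\Sigma^*\sigma$ and $u\in\Sigma^*$.

*Step 1: A formal identity.* For $x\in\Sigma^*\sigma$, the denominators in (3) agree. By Lemma B.2 their coefficients of $t$ agree, so $s(x,a)=s'(x,a)$. We may therefore assume that both selectors are normalized. Write

$$s[y\sigma,ub]=\log w(b)+\kappa_b(y,u),\qquad\kappa_b\in\varepsilon(\mathcal P\otimes\mathcal P)[[\varepsilon]],$$

and define $w',\kappa'_b$ likewise. Here $w(a)=1$. Constant terms give $\sum_b(w(b)-w'(b))n_b(y\sigma)=0$ for all $y$, so $w=w'$.

Let $\langle\cdot\rangle$ denote basis vectors of a free real vector space. By Lemma B.2, for each $y\in\Sigma^*$,

$$\sum_{ub\text{ a prefix of }y\sigma}w(b)\Big(\big\langle\kappa_b(y,u)\big\rangle-\big\langle\kappa'_b(y,u)\big\rangle\Big)=0.\tag{6}$$

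We must show $\kappa_a=\kappa'_a$. Suppose not. By symmetry, assume $\kappa_a\ne0$.

*Step 2: Truncation.* Let $G$ act by $(\gamma\kappa)(y,u)=\kappa(y,u\gamma)$. Then

$$a\kappa_a\ne\kappa_a,\qquad\kappa'_a\ne a^i\kappa_a\quad\text{for all }i\in\mathbb Z.\tag{7}$$

To see this, suppose $\kappa_a$ equals $a^i\kappa_a$ or $a^i\kappa'_a$ with $i\ge1$. By (Shift$_d$), the feature $s(x,\cdot)$ is then constant on $\Sigma^*a$ for each $x\in\Sigma^*\sigma$. The constant is $s(x,a)=0$, so $\kappa_a=0$. Similarly, $\kappa'_a=a^i\kappa_a$ with $i\ge1$ forces $\kappa'_a=0$, and hence $\kappa_a=0$. Both conclusions contradict our assumption.

By (P2), $\gamma^i\kappa$ is pointwise polynomial in $i$, and a periodic polynomial is constant. So every orbit of a cyclic subgroup is a single point or infinite, also modulo $\varepsilon^m$.

Choose $m$ with $a\kappa_a\not\equiv\kappa_a\pmod{\varepsilon^m}$. Then at most one $i$ has $a^i\kappa_a\equiv\kappa'_a$, and increasing $m$ removes it. From now on we work modulo $\varepsilon^m$, with (6) and (7) intact.

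Let $X$ be the union of the $G$-orbits of all $\kappa_b$ and $\kappa'_b$. By (P2), there is a normal subgroup $N$, with $G/N$ nilpotent, such that every element of $X$ is a function on $G/N\times G/N$.

*Step 3: Loops contribute nothing.* Let $\mathbb R\langle X\rangle$ be the free vector space on $X$. Since $G$ is free, there is a unique map $c:G\to\mathbb R\langle X\rangle$ with

$$c(b)=w(b)\big(\langle\kappa_b\rangle-\langle\kappa'_b\rangle\big),\qquad c(\gamma\delta)=c(\gamma)+\gamma c(\delta).$$

Let $\mathrm{ev}_{y,u}$ be the linear map $\langle\kappa\rangle\mapsto\langle\kappa(y,u)\rangle$. Equation (6) says that $\mathrm{ev}_{y,1}c(y\sigma)=0$ for $y\in\Sigma^*$.

This extends to all $y\in G$. Let $\Psi$ be a real polynomial function on the vector space $\mathbb R[\varepsilon]/(\varepsilon^m)$, extended linearly to formal sums. The function $\Phi(y,z)=\Psi(\mathrm{ev}_{y,1}c(z))$ satisfies $\Phi(y,1)=0$ and

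$$\Phi(y,zb)-\Phi(y,z)=w(b)\big(\Psi(\kappa_b(y,z))-\Psi(\kappa'_b(y,z))\big).$$

By (P3), $\Phi\in\mathcal P\otimes\mathcal P$. So $y\mapsto\Phi(y,y\sigma)$ is an element of $\mathcal P$ that vanishes on strings, and by (P1) it vanishes on $G$. Polynomials can take arbitrary values on a finite set, so $\mathrm{ev}_{y,1}c(y\sigma)=0$ for all $y\in G$.

Now let $\gamma\in N$ and $u,v\in G$. We have $c(u\gamma v\sigma)=c(uv\sigma)+uc(\gamma)$, and $\mathrm{ev}_{u\gamma v,1}=\mathrm{ev}_{uv,1}$. Hence $\mathrm{ev}_{uv,u}c(\gamma)=0$. The pair $(uv,u)$ is arbitrary in $G\times G$. By (P4), we can choose it so that evaluation is injective on the support of $c(\gamma)$. Thus $c(\gamma)=0$ for all $\gamma\in N$.

*Step 4: A central element.* Put $\kappa=\kappa_a$ and $O=G\kappa$. This orbit is infinite by (7). Replace $c$ by its projection to $\mathbb R\langle O\rangle$. The affine maps $\xi\mapsto\gamma\xi+c(\gamma)$ form a nontrivial quotient of $G$, which is nilpotent by Step 3. Choose $\zeta\in G$ whose image in this quotient is central and nontrivial. Then $\zeta$ commutes with the action of $G$ on $O$, and $c(\zeta\gamma)=c(\gamma\zeta)$ gives

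$$(\zeta-1)c(\gamma)=(\gamma-1)c(\zeta)\qquad(\gamma\in G).\tag{8}$$

Suppose $\zeta$ fixed a point of $O$. It would then fix all of $O$. By (8), $c(\zeta)$ would be $G$-invariant and finitely supported, hence zero. This contradicts the choice of $\zeta$. So all $\zeta$-orbits in $O$ are infinite, and $\zeta-1$ is injective on $\mathbb R\langle O\rangle$.

Next, suppose $O$ had only finitely many $\zeta$-orbits. Then for each $\gamma\in G$ there would be $i\ge1$ and $j$ with $\gamma^i\kappa=\zeta^j\kappa$. In particular $a^{i'}\kappa=\zeta^{j'}\kappa$ for some $i'\ge1$, and $j'\ne0$ by (7). By centrality, $\gamma^{ij'r}\kappa=a^{i'jr}\kappa$ for all $r\in\mathbb Z$.

Normalization gives $\kappa(y,a^r)=0$ for $r\ge0$, and hence for all $r$ by (P2). So $\kappa(y,\gamma^{ij'r})=0$ for all $r$, and (P2) gives $\kappa(y,\gamma)=0$. As $y$ and $\gamma$ are arbitrary, $\kappa=0$, contradicting (7). Thus $O$ has infinitely many $\zeta$-orbits.

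*Step 5: The contradiction.* Sum the coefficients in (8) along each $\zeta$-orbit. The left side gives zero. So the orbit sums of $c(\zeta)$ form a finitely supported, $G$-invariant function on an infinite transitive $G$-set, and they all vanish. Hence $c(\zeta)=(\zeta-1)\xi$ for some $\xi\in\mathbb R\langle O\rangle$.

By (8) and the injectivity of $\zeta-1$, we get $c(a)=(a-1)\xi$. The coefficients of $c(a)$ therefore sum to zero along the $a$-orbit of $\kappa_a$. By (7) and the definition of $c$, they sum to $w(a)=1$. This contradiction proves $\kappa_a=\kappa'_a$. ∎

## Appendix E. Proofs of the Theorems

### E.1 Proof of Theorem 3.1

(Shift$_0$) holds because features in $\mathcal F_0$ depend only on the last letter. Propositions D.1 and C.3 give

$$(\text{Shift}_d)\Rightarrow(\text{Den}_d)\Rightarrow(\text{Shift}_{d+1}),$$

so (Den$_d$) holds for all $d$. Any finite set of paths uses rules from a single $\mathcal R_d$. By Proposition C.3, it is linearly independent together with $1$. Spanning was noted at the start of Appendix B. ∎

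### E.2 Proof of Theorem 3.2 and Corollary 3.3

Each $\mathcal F_C$ is closed under multiplication by $\mathbf 1_\sigma$. By (2), the set of rules used by a program therefore satisfies both conditions in the definition of the core. So it contains the core $C$.

Let $\pi:\mathcal F\to\mathcal F_C$ fix $1$ and the paths over $C$, and send all other paths to zero. This map is well defined by Theorem 3.1, and it commutes with multiplication by $\mathbf 1_\sigma$. The coefficient of $1$ in a feature $f$ is $f(a)$, so

$$\pi M_gf=M_g\pi f\quad(g\in C),\qquad\pi M_gf=f(a)\mathbf 1_{\sigma_g}\quad(g\notin C).\tag{9}$$

We show by induction over lines that ablation replaces each variable $v$ by $\pi v$. Consider a line $M_sv$ and a token $\sigma$, and put $g=(\sigma,s)$. By induction, the line now has input $\pi v$ and selector $(\pi\otimes\pi)s$.

- Suppose $g\in C$. Then $(\mathbf 1_\sigma\otimes1)s=(\mathbf 1_\sigma\otimes1)s_g+q\otimes1$ for some feature $q$. The map $\pi\otimes\pi$ fixes the first term and keeps the second query-only. So the rule is still $g$, and the new value is $M_g\pi v=\pi M_gv$.
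- Suppose $g\notin C$. The new value is the one-hot vector of $a$, which equals $v(a)$. By (9), this agrees with $\pi M_gv$.

The output features are fixed by $\pi$, which proves the theorem.

For the corollary, the translation of $T$ has the same core as $P$. All lines of a head use the same rules, so they are ablated at the same tokens. Ablating them replaces the head's output by its output on the one-letter string $a$. ∎

### E.3 Proof of Theorem 4.1

*Algorithm.* Declare the basis of Theorem 3.1 orthonormal, and give $\mathcal F\otimes\mathcal F$ the induced inner product. Let $v,v'$ be aggregated variables with selector chains $s_1,\dots,s_k$ and $s'_1,\dots,s'_{k'}$, and let $b,b'\ne a$.

By (2), $\mathbf 1_\sigma v_b$ is orthogonal to $\mathcal F_0$. Its inner product with $\mathbf 1_{\sigma'}v'_{b'}$ is zero unless $k=k'$, $b=b'$ and $(\sigma,s_1)=(\sigma',s'_1)$ as rules. In that case it equals

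$$\prod_{l=2}^k\#\{\tau\in\Sigma:(\tau,s_l)=(\tau,s'_l)\text{ as rules}\},$$

an integer of polynomial bit length.

Process the lines in order, recording which of their rules are equal. For normalized $s,s'$, we have $(\sigma,s)=(\sigma,s')$ exactly when $\|(\mathbf 1_\sigma\otimes1)(s-s')\|^2=0$. This squared norm is a quadratic form in the selector parameters. Its coefficients are products of inner products of earlier variables, which are already known. So each test takes polynomial time in rational arithmetic. After processing both programs, we test whether the differences of their output features have norm zero.

Omitting a rule $g$ from the counts above computes the squared norm of the part of an expansion that avoids $g$. This tests whether $g$ occurs in an output feature or a selector. Iterating the two conditions of Section 3.2 then computes the core.

*Hardness.* We reduce from PARTITION. Given positive integers $z_1,\dots,z_n$ with sum $2B$, take the program over $\{a,b\}$ in which $a$ has logit $0$ and $b$ has logit

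$$f=\sum_{i=1}^nz_ih_{i1}+B(h_{12}-h_{11}).$$

Its expansion consists of $n$ paths of length one with token $a$ and coefficients $z_i$, and two such paths with token $b$ and coefficient $B$ each.

If $\sum_{i\in I}z_i=B$, then $f=\sum_{i\in I}z_ih_{i1}+\sum_{i\notin I}z_ih_{i2}$, a program of length $n$.

Conversely, by (2), only lines that aggregate `token` directly contribute paths of length one. Each such line contributes one path per token, with a common coefficient. An equivalent program of length at most $n$ must therefore consist of $n$ such lines, with coefficients $z_1,\dots,z_n$. The lines that use the first of the two rules with token $b$ have coefficients summing to $B$. ∎

### E.4 Proof of Theorem 4.2

The translation gives the upper bound. For the lower bound, fix $b\ne a$. Write $E_\sigma$ for embeddings, $U_\sigma$ for rows of the unembedding, and $Q_h,K_h,V_h$ for the query, key and value-output maps of head $h$, with linear layer norms absorbed.

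Let $s_h$ be the selector of $h$. On one-letter strings, $s_h(a,b)-s_h(a,a)$ is a polynomial in the weights. When the value maps and biases vanish, it equals $E_a^\top Q_h^\top K_h(E_b-E_a)$. These polynomials differ for different heads. So for almost all weights, the rules $(a,s_h)$ are pairwise distinct.

Now take heads $h_1,\dots,h_k$ in strictly decreasing layers, with $k\ge1$. In the logit difference between $b$ and $a$, the path $M_{(a,s_{h_1})}\cdots M_{(a,s_{h_k})}\mathbf 1_b$ has coefficient

$$(U_b-U_a)V_{h_1}\cdots V_{h_k}(E_b-E_a).$$

This is a nonzero polynomial in the weights. Thus, for almost all weights, the normal form contains $(H+1)^L-1$ distinct nonempty rule sequences whose tokens are all $a$.

By (2), each line of any program contributes only one such sequence. By Theorem 3.1, every equivalent program has at least $(H+1)^L-1$ lines. ∎
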